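\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\Hmax}{H_{\max}}
\newcommand{\TV}{\operatorname{TV}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Multi-mixed fBm with an unknown number of components]{Multi-mixed fractional Brownian motion with an unknown number of components: the detection limit and exact minimax exponents}
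\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the process $Z(t)=\theta t+\sum_r\alpha_rB^{H_r}(t)$, sampled at $N$ equidistant times, when the scales, the Hurst indices $H_r\in[a,b]\subset[1/2,1)$ and the number of components are all unknown. The indices may cluster; we only ask that those near the largest one carry a share $N^{-o(1)}$ of the variance. We prove that the largest number of components that can be detected is $(\kappa_*+o(1))\log N$, where $\kappa_*=\mathbf K'/(4\pi\mathbf K)$ and $\mathbf K,\mathbf K'$ are the complete elliptic integrals with modulus $1/(1+4(b-a))$. The same constant governs inference. With at most $\kappa\log N$ components, $0\le\kappa\le\infty$, the minimax relative error for the total scale, for the variance at any polynomial horizon and for the standard error of the drift is $N^{-\gamma+o(1)}$, and we find $\gamma$ in each case. It equals $1/2$ at $\kappa=0$ and no longer depends on $\kappa$ once $\kappa\ge\kappa_*$. Plug-in maximum likelihood attains all these exponents, and its Student interval for $\theta$ is uniformly valid even with infinitely many components.
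\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $B^H$ denote fractional Brownian motion (fBm), the centred Gaussian process with stationary increments and variance $t^{2H}$ at time $t$. Sums of independent fBms are used when the scaling of the data changes with the time horizon. Cheridito \cite{Cheridito} studied the sum of a Brownian motion and an fBm, and Maleki Almani and Sottinen \cite{MS} allow countably many terms, under the name multi-mixed fBm. We consider
\begin{equation}\label{eq:model}
Z(t)=\theta t+\sum_{r=1}^m\alpha_rB^{H_r}(t),\qquad H_r\in[a,b]\subset[1/2,1),
\end{equation}
observed at $h,2h,\dots,Nh$ with a fixed mesh $h$. The number $m$ may depend on $N$ or be infinite, and the sum may be replaced by a continuous mixture.

The statistical literature on such models concentrates on a fixed number of components. Two-component models are treated in \cite{DPS,KLMR,RY}, and Mies and Podolskij \cite{MP} estimate a given number of components from high-frequency data. Our starting point is the paper of Al-Harby and Mliki \cite{AM} on \eqref{eq:model} with a common scale, a known $m$ and fixed distinct indices. Using \cite{LRR}, they show that the scale is estimated at rate $N^{-1/2}$, that the standard error of the drift is estimated with relative error $O_p(N^{-1/2}\log N)$, and that the plug-in Student interval is asymptotically valid. They also find that the information degenerates when indices cluster and that even three well separated indices are hard to estimate. They advise keeping $m$ small, and they list individual scales and the selection of $m$ as open problems.

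This advice raises two questions. How many components can $N$ observations reveal? And what happens to inference on the scale and the drift when $m$ is not small? The second answer is not clear in advance, since without any model the long-run variance of a time series cannot be estimated uniformly \cite{Potscher}. We answer both questions, with exact constants and exponents.

Related phenomena are known elsewhere. For independent observations from a mixture, coalescing components and moment matching are studied in \cite{HK,WY}, and estimation of the order in \cite{GN}. Polyanskiy and Wu \cite{PW} show that Gaussian mixtures have an effective number of components of order $\log N$. In the analysis of exponential decays it has long been understood that few components can be resolved and that their number depends on the range of the rates \cite{BBP}. Sharp exponents for deterministic extrapolation are found in \cite{BDM} for entire functions and in \cite{BG} for completely monotone functions. We borrow Zolotarev's rational functions (see \cite{BT}), the rational Gauss quadrature behind multipoint Pad\'e approximation \cite{GL}, entropy bounds by moment matching \cite{GV}, and Donoho's one-sided inference for the number of components \cite{Donoho}. None of these works gives a detection limit or a minimax rate for \eqref{eq:model}.

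To state the results, let $\KK(k)$ be the complete elliptic integral of the first kind with modulus $k$, let $\KK'(k)=\KK(\sqrt{1-k^2})$, and put
\begin{equation}\label{eq:kappa}
k_0=\frac1{1+4(b-a)},\qquad \kappa_*=\frac{\KK'(k_0)}{4\pi\KK(k_0)},\qquad
\omega_k(x)=\frac1{\KK(k)}\int_0^x\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}} .
\end{equation}
For $\kappa\in[0,\infty]$ define $k=k(\kappa)\in[k_0,1]$, and then $\gamma_\kappa(s)$ for $s\ge0$, by
\begin{equation}\label{eq:gamma}
\frac{\KK'(k)}{4\pi\KK(k)}=\min\{\kappa,\kappa_*\},\qquad
\gamma_\kappa(s)=\frac12\sup_{x_0<x<1}\bigl\{1-\omega_k(x)-s(1-x)\bigr\},
\end{equation}
where $x_0=\max\{4b-3,0\}$, $k(0)=1$ and $\omega_1=0$. Under a mild condition on the weight of the largest indices (Assumption~\ref{ass}), we prove the following.
\begin{enumerate}
\item Detection limit (Theorem~\ref{thm:order}). If $\kappa>\kappa_*$, every mixture is asymptotically indistinguishable from one with at most $\kappa\log N$ components. If $\kappa<\kappa_*$, there are mixtures with $\lfloor\kappa\log N\rfloor$ components whose order is recovered exactly, by a rule that asymptotically never overestimates. For every range $[a,b]$ we have $\kappa_*<1/8$.
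\item Exact minimax exponents (Theorems~\ref{thm:upper} and~\ref{thm:lower}). With at most $(\kappa+o(1))\log N$ components, the minimax relative error for the variance of $Z$ at horizon $N^s$ is $N^{-\gamma_\kappa(s)+o(1)}$. The case $s=0$ gives the total scale $\sum_r\alpha_r^2$. For the standard error of the drift the exponent is $\gamma_\kappa(1)$, which equals the parametric value $1/2$ only if $\kappa=0$. For $[a,b]=[1/2,3/4]$ it falls to $0.117$ at $\kappa_*=0.102$ and stays there.
\item The drift (Theorem~\ref{thm:upper}). The plug-in Student interval is uniformly valid and asymptotically equivalent to the oracle interval, with no separation of the indices and no bound on their number.
\item The common-scale model of \cite{AM} (Theorem~\ref{thm:common}). If $m/\log N\to\infty$ and $m=N^{o(1)}$, its exponents are those of the fully nonparametric model, even when $m$ is known.
\end{enumerate}
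The proofs show that the data determine a Cauchy transform of the mixing measure, with error $N^{-1/2+o(1)}$, on the line $\Re H=\Hmax+1/4$ in the plane of complex Hurst indices. The main analytic step is a sharp bound for the continuation from this line when the number of poles is restricted (Proposition~\ref{prop:cont}).

Section~\ref{sec:model} contains the model and the analytic tools, and Section~\ref{sec:mle} the likelihood estimator and its stability. The number of components is treated in Section~\ref{sec:order} and plug-in inference in Section~\ref{sec:plugin}. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} lists what remains open.

\section{Model, spectral facts and an elliptic potential}\label{sec:model}

\subsection{The observations}
Fix $1/2\le a<b<1$, take the mesh as the unit of time, and write $L=\log N$. Positive constants $c,K$ may depend on $a$, $b$ and other fixed parameters, but not on $N$ or on the mixing measures. Statements involving $N$ are meant for all large $N$.

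Let $\M$ be the set of finite nonzero positive measures on $[a,b]$. For $\mu\in\M$ let $\Prob_{\theta,\mu}$ be the law of $(Z(1),\dots,Z(N))$, where $Z$ is Gaussian with stationary increments, mean $\theta t$ and variance
$$
v_\mu(t)=\int t^{2H}\mu(dH).
$$
Model \eqref{eq:model} corresponds to $\mu=\sum_r\alpha_r^2h^{2H_r}\delta_{H_r}$, and its total scale is $v_\mu(1/h)$. We write $m(\mu)\le\infty$ for the number of points in the support, $\Hmax(\mu)$ for the largest of them, and $\|\mu\|$ for the total variation norm.

\begin{assumption}\label{ass}
Sequences $\tau_N\to0$ with $\tau_NL\ge1$, and $m_N\in\{1,2,\dots,\infty\}$ with $m_N/L\to\kappa\in[0,\infty]$, are given. The class $\M_N$ consists of all $\mu\in\M$ such that
\begin{equation}\label{eq:edge}
\mu\bigl([\Hmax(\mu)-\tau_N,\Hmax(\mu)]\bigr)\ge N^{-\tau_N}\|\mu\|,
\end{equation}
and $\M_N(m_N)=\{\mu\in\M_N:m(\mu)\le m_N\}$. The horizons $t_N$ satisfy $\inf t_N>0$ and $(\log t_N)/L\to s\in[0,\infty)$.
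\end{assumption}

Every fixed $\mu$ satisfies \eqref{eq:edge} if $\tau_N$ decreases slowly enough, and so do common-scale models with $m=N^{o(1)}$. The choice $\tau_N=L^{-1/2}$ covers every fixed finite mixture and every fixed density that is bounded away from zero. Some restriction is needed when $b-a>1/4$. Indeed, after time is rescaled to $[0,1]$, the measures $\delta_a$ and $\delta_a+N^{-2(b-a)}\delta_b$ correspond to $B^a$ and $B^a+B^b$. These processes have equivalent laws \cite{Cheridito,vZ}, although the two values of $v_\mu(N)$ differ by a factor $2$.

Let $X_j=Z(j)-Z(j-1)$. Then $X=\theta\one+Y$ with $Y\sim N(0,C_\mu)$ and $C_\mu=\int C_H\,\mu(dH)$. Here $C_H$ is the $N\times N$ Toeplitz matrix with entry $\frac12(|j+1|^{2H}+|j-1|^{2H}-2|j|^{2H})$ at lag $j$; with the convention $0^{2H}=0$ it is an entire function of $H$. Let $T_N(f)$ be the Toeplitz matrix with entries $\int_{-\pi}^\pi e^{i(j-l)\lambda}f(\lambda)\,d\lambda$. For $0<H<1$ we have $C_H=T_N(f_H)$, where \cite[Proposition~2.1]{Beran}
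\begin{equation}\label{eq:f}
f_H(\lambda)=\frac{\Gamma(2H+1)\sin(\pi H)}{\pi}(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2H-1}.
\end{equation}
Put $f_\mu=\int f_H\,\mu(dH)$. The differences $U=\nabla X=(X_{j+1}-X_j)_{j<N}$ do not involve $\theta$, and their covariance matrix is $D_\mu=\nabla C_\mu\nabla^\top=T_{N-1}(|1-e^{i\lambda}|^2f_\mu)$. We use $C_\nu$, $D_\nu$ and $f_\nu$ also for signed measures $\nu$, and write $D_H=D_{\delta_H}$.

If $\mu$ is known, the best linear unbiased estimator of the drift is $\hat\theta(\mu)=w_\mu^\top X\sim N(\theta,V_\mu)$, where
$$
V_\mu=(\one^\top C_\mu^{-1}\one)^{-1}=\min_{\one^\top w=1}w^\top C_\mu w,\qquad w_\mu=V_\mu C_\mu^{-1}\one .
$$
Taking $w=\one/N$ gives $V_\mu\le N^{-2}v_\mu(N)$.

For positive definite matrices put $\Delta(A,A')=(A+A')^{-1/2}(A-A')(A+A')^{-1/2}$. Its eigenvalues are $\tanh(\frac12\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $A'^{-1}A$. With the Frobenius and operator norms, define
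$$
d_2(\mu,\mu')=\|\Delta(D_\mu,D_{\mu'})\|_F,\qquad d_\infty(\mu,\mu')=\|\Delta(C_\mu,C_{\mu'})\| .
$$

\begin{lemma}\label{lem:gauss}
Let $\mu,\mu'\in\M$, and abbreviate the two distances to $d_2$ and $d_\infty$.
\begin{enumerate}
\item[(a)] The Hellinger affinity of the two laws of $U$ is at most $e^{-d_2^2/4}$.
\item[(b)] $\TV(\Prob_{\theta,\mu},\Prob_{\theta,\mu'})^2\le d_2^2+2d_\infty^2$.
\item[(c)] If $d_\infty\le1/2$, then $\pm(C_{\mu'}-C_\mu)\preceq4d_\infty C_\mu$ and $|V_{\mu'}/V_\mu-1|\le4d_\infty$. Moreover $u=w_{\mu'}-w_\mu$ satisfies $u^\top C_\mu u\le144\,d_\infty^2V_\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The affinity of $N(0,A)$ and $N(0,A')$ is $\det(I-\Delta^2)^{1/4}$ with $\Delta=\Delta(A,A')$. This gives (a). It also shows that their squared total variation distance is at most $1-\det(I-\Delta^2)^{1/2}\le\|\Delta\|_F^2$.

(b) Let $\Delta=\Delta(C_\mu,C_{\mu'})$. The matrix $Q=D_{\mu+\mu'}^{-1/2}\nabla C_{\mu+\mu'}^{1/2}$ has $N-1$ orthonormal rows, and $\Delta(D_\mu,D_{\mu'})=Q\Delta Q^\top$. Completing the rows to an orthonormal basis gives $\|\Delta\|_F^2\le\|Q\Delta Q^\top\|_F^2+2\|\Delta\|^2$.

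(c) Write $C=C_\mu$ and $C'=C_{\mu'}$. From $\pm(C'-C)\preceq d_\infty(C+C')$ we get $C/3\preceq C'\preceq3C$, and the first two claims follow. Since $\one^\top u=0$, we have $u^\top Cw_\mu=u^\top C'w_{\mu'}=0$. Hence
$$
\tfrac13u^\top Cu\le u^\top C'u=u^\top(C-C')w_\mu\le4d_\infty(u^\top Cu)^{1/2}V_\mu^{1/2},
$$
which is the last claim.
\end{proof}

\subsection{Spectral facts}
For a vector $w$ let $W(\lambda)=\sum_jw_je^{ij\lambda}$, so that $w^\top T_N(f)w=\int|W|^2f$. Integrals over frequencies are over $[-\pi,\pi]$. Part (b) below is a standard type of weighted polynomial inequality \cite{MT}; we include the short proof.

\begin{lemma}\label{lem:spec}
\begin{enumerate}
\item[(a)] For $0<|\lambda|\le\pi$, the function $H\mapsto f_H(\lambda)$ extends to an entire function that vanishes at $H=1$. On compact subsets of $\mathbb C$ we have $|f_H(\lambda)|\le K(1+|\lambda|^{1-2\Re H})$, and on compact subsets of $[1/2,1)$ we have $f_H(\lambda)\asymp|\lambda|^{1-2H}$. Also $C_H=T_N(f_H)$ whenever $\Re H<1$.
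\item[(b)] If $-1<p\le2$ and $W$ is a trigonometric polynomial of degree at most $N$, then
$$|W(\lambda)|^2\le KN(|\lambda|+1/N)^{-p}\int|W(u)|^2|u|^p\,du.$$
\item[(c)] For $H\le H'$ in a compact subset of $[1/2,1)$, $C_{H'}\preceq KN^{2(H'-H)}C_H$. Hence $C_\mu\succeq cN^{-3\tau_N}\|\mu\|\,C_{\Hmax(\mu)}$ for $\mu\in\M_N$.
\item[(d)] For $\eta\in[a,b]$ and a signed measure $\nu$ on $[a,b]$, $\|D_\eta^{-1/2}D_\nu D_\eta^{-1/2}\|_F^2\le KN\int(f_\nu/f_\eta)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\Re H>0$ use \eqref{eq:f}, and separate the term $j=0$ to obtain the bounds. For $\Re H<1/2$ use the Fourier series of $f_H$, whose coefficients are $O(|j|^{2\Re H-2})$. The two definitions agree for real $H\in(0,1/2)$, hence on the whole common strip. The last claim follows by analytic continuation.

(b) Let $\psi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. The kernel $(2\pi)^{-1}\sum_j\psi(j/N)e^{iju}$ reproduces $W$, and by Poisson summation it is bounded by $KN(1+N|u|)^{-2}$ on $[-\pi,\pi]$. The weight $\varpi(u)=(|u|+1/N)^p$ satisfies $\varpi(\lambda)\le(1+N\operatorname{dist}(\lambda,u))^2\varpi(u)$, with distance taken on the circle. The Cauchy--Schwarz inequality therefore gives
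$$|W(\lambda)|^2\varpi(\lambda)\le K_1N\int|W|^2\varpi .$$
This bound shows that $\{|u|\le1/(4K_1N)\}$ carries at most half of the last integral. Outside that set $\varpi(u)\le K|u|^p$, and (b) follows.

(c) Split $\int|W|^2|\lambda|^{1-2H'}$ at $|\lambda|=1/N$. On the outer part $|\lambda|^{1-2H'}\le N^{2(H'-H)}|\lambda|^{1-2H}$. On the inner part $|W|^2\le KN^{2-2H}w^\top C_Hw$ by (b), and the integral of $|\lambda|^{1-2H'}$ is at most $KN^{2H'-2}$. The second claim follows from \eqref{eq:edge}.

(d) Let $F=|1-e^{i\lambda}|^2f_\eta\asymp|\lambda|^{3-2\eta}$, and let $(p_i)$ be an orthonormal basis in $L^2(F\,d\lambda)$ of the span of $e^{ij\lambda}$, $1\le j<N$. The left side equals $\sum_{i,j}|\int(f_\nu/f_\eta)p_i\bar p_jF|^2$. By Bessel's inequality this is at most $\int(f_\nu/f_\eta)^2\sum_i|p_i|^2F$. Finally, $\sum_i|p_i(\lambda)|^2$ is the maximum of $|W(\lambda)|^2/\int|W|^2F$ over that span, which is at most $KN/F(\lambda)$ by (b).
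\end{proof}

\subsection{Potential-theoretic facts}
Let $\HH=\{\Re\zeta>0\}$ and $E=[1,1/k_0]$. For $t>0$ let $g(\zeta,t)=\log|(t+\zeta)/(t-\zeta)|$ be the Green function of $\HH$, and put $G\sigma(\zeta)=\int g(\zeta,t)\,\sigma(dt)$. Since
\begin{equation}\label{eq:mono}
2g(x+iy,t)=\log\Bigl(1+\frac{4xt}{(x-t)^2+y^2}\Bigr),
\end{equation}
the potential $G\sigma(x+iy)$ of a nonzero positive measure on $E$ is strictly decreasing in $|y|$ when $x>0$. For $k\in[k_0,1)$ define, on $[1,1/k]$,
$$
\sigma_k(dt)=\frac{dt}{\pi\KK(k)\sqrt{(t^2-1)(1-k^2t^2)}},\qquad c_k=\|\sigma_k\|=\frac{\KK'(k)}{\pi\KK(k)} .
$$
The mass $c_k$ decreases strictly from $4\kappa_*$ to $0$ as $k$ goes from $k_0$ to $1$.

Let $\Omega_k$ be the analytic continuation of the function $\omega_k$ in \eqref{eq:kappa} to the plane cut along $(-\infty,-1]\cup[1,\infty)$. It is the Schwarz--Christoffel map of the upper half-plane onto the rectangle $(-1,1)\times(0,\pi c_k)$, and
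$$
\Omega_k(\zeta)=\int\log\frac{t+\zeta}{t-\zeta}\,\sigma_k(dt).
$$
Indeed, both sides vanish at $0$ and have bounded imaginary parts with the same boundary values $\pi\sigma_k([0,|\zeta|])$. We may therefore extend $\omega_k$ to $\overline\HH$ as $\omega_k=\Re\Omega_k=G\sigma_k$. This function is continuous, lies in $[0,1]$, equals $1$ on $[1,1/k]$, and vanishes on the imaginary axis and at infinity. On $[0,1]$ it is strictly convex, and $\omega_k'(x)\to\infty$ as $x\uparrow1$. In particular $\gamma_\kappa(s)>0$ for all $\kappa$ and $s$.

For $0<x<1$ and $R>1/k_0$ let $\Gamma_{x,R}$ be the positively oriented boundary of the half-disc $\{\Re\zeta>x,\ |\zeta-x|<R\}$, which contains $E$. By \eqref{eq:mono}, $\omega_k\le\omega_k(x)$ on $\Gamma_{x,R}$ when $R$ is large.

The Zolotarev points $z_1<\dots<z_n$ of modulus $k$ are defined by $\sigma_k([1,z_j])=(j-\frac12)c_k/n$. We put
$$
\Pi_n(\zeta)=\prod_{j=1}^n\frac{z_j-\zeta}{z_j+\zeta}.
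$$

\begin{lemma}\label{lem:zol}
Fix $k\in[k_0,1)$ and let $\Lambda=n/c_k$.
\begin{enumerate}
\item[(a)] $\log|\Pi_n|=-\Lambda\omega_k+O(1)$ uniformly on compact subsets of $\overline\HH\setminus[1,1/k]$.
\item[(b)] $|\Pi_n'(z_j)|\ge ce^{-\Lambda}$ for every $j$.
\item[(c)] $\max_{[1,1/k]}|\Pi_n|\le e^{-\Lambda+o(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $-\log|\Pi_n|=\sum_jg(\cdot,z_j)$. The distribution functions of $\sum_j\delta_{z_j}$ and $\Lambda\sigma_k$ differ by at most $1/2$, so it suffices to integrate by parts.

(b) Each interval $[z_i,z_{i+1}]$ has mass one under $\Lambda\sigma_k$, and $g(z_j,t)$ decreases as $t$ moves away from $z_j$. Hence $\sum_{i\ne j}g(z_j,z_i)\le\Lambda\omega_k(z_j)=\Lambda$, that is, $|\Pi_n'(z_j)|\ge e^{-\Lambda}/(2z_j)$.

(c) Let $g_M=\min\{g,M\}$. For fixed $M$, $\Lambda^{-1}\sum_jg_M(z,z_j)\to\int g_M(z,t)\sigma_k(dt)$ uniformly on $[1,1/k]$. As $M\to\infty$ the limit increases to $1$, uniformly by Dini's theorem.
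\end{proof}

The next result is the source of the exponents. For $k=k_0$ it is a two-constants estimate. For $k>k_0$ it says that a bound on the number of atoms acts like a shortening of $E$ to $[1,1/k]$, wherever in $E$ the atoms are.

\begin{proposition}\label{prop:cont}
Fix $k\in[k_0,1)$ and $x\in(0,1)$. There are $R$ and $K$ with the following property. Let $\Lambda>0$, let $\rho$ be a real signed measure on $E$ with $\|\rho\|\le1$, and suppose that $S(\zeta)=\int(z-\zeta)^{-1}\rho(dz)$ satisfies $|S|\le e^{-\Lambda}$ on the imaginary axis. If $k>k_0$, suppose also that $\rho$ is supported on at most $c_k\Lambda$ points. Then
$$
|S(\zeta)|\le Ke^{-\Lambda(1-\omega_k(x))},\qquad\zeta\in\Gamma_{x,R}.
$$
\end{proposition}

\begin{proof}
\emph{Step 1: a harmonic majorant.} Put $q=1/k_0$, let $\rho_\pm$ be the positive and negative parts of $\rho$, and set
$$
Q_\pm(\zeta)=1+\int\frac{q-\zeta}{z-\zeta}\,\rho_\pm(dz),\qquad Q_0(\zeta)=\frac{1-\zeta}{q-\zeta}.
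$$
Each of these functions is positive on $\R\setminus E$, and it is either constant or nonreal off the real axis. Thus they omit $(-\infty,0]$ on $\mathbb C\setminus E$. We have $S=(Q_+-Q_-)(1-Q_0)/(q-1)$, and $\log(1+|Q|)\le4|Q|^{1/4}\le6\Re Q^{1/4}$ for $Q\notin(-\infty,0]$. Hence
$$
\log|S|\le\chi:=|\log(q-1)|+6\Re\bigl(Q_+^{1/4}+Q_-^{1/4}+Q_0^{1/4}\bigr).
$$
The function $\chi$ is positive and harmonic off $E$, and it is bounded on $\Gamma_{x,R}$ uniformly in $\rho$.

Now $u=\log|S|+\Lambda-\chi$ is subharmonic in $\HH\setminus E$, is at most $\Lambda$, and is nonpositive on the imaginary axis. The maximum principle gives $u\le\Lambda\omega_{k_0}$. Choose $R$ so large that $\omega_{k_0}\le\omega_k(x)$ on the arc of $\Gamma_{x,R}$. This proves the claim on the arc and, by \eqref{eq:mono}, on the whole contour if $k=k_0$. It remains to show that $u(x+iy)\le\Lambda\omega_k(x)$ when $k>k_0$.

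\emph{Step 2: reduction to a potential of bounded mass.} Let $\sigma$ be the counting measure of the atoms of $\rho$. Multiplying $S$ by the factors $(z-\zeta)/(z+\zeta)$, one for each atom $z$, removes its poles in $\HH$ and does not change its modulus on the imaginary axis. Hence $\log|S|+\Lambda\le G\sigma$, and so $u\le p:=\min\{G\sigma,\Lambda\}$.

Let $\tilde p$ solve the Dirichlet problem in $\HH\setminus E$ with data $p$ on $E$ and $0$ on the imaginary axis and at infinity. Since $p$ is continuous and superharmonic, $u\le\tilde p\le p$. As $\tilde p=p$ on $E$, the function $\tilde p$ is superharmonic in $\HH$. It vanishes at the boundary, so the Riesz decomposition theorem \cite{Ransford} gives $\tilde p=\Lambda G\sigma'$ for a positive measure $\sigma'$ on $E$. We have $G\sigma'\le1$ and, by the symmetry of $g$,
$$
\|\sigma'\|=\int G\sigma'\,d\sigma_{k_0}\le\Lambda^{-1}\int G\sigma\,d\sigma_{k_0}=\Lambda^{-1}\|\sigma\|\le c_k .
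$$
By \eqref{eq:mono} it suffices to prove that $G\sigma'(x)\le\omega_k(x)$.

\emph{Step 3: the extremal potential.} We use a multiplier of Keldysh--Sedov type. In the upper half-plane and on $(-1,1)$ define
$$
F(\zeta)=\int\log\frac{t+\zeta}{t-\zeta}\,(\sigma'-\sigma_k)(dt),\qquad M(\zeta)=\Bigl(\frac{1-k^2\zeta^2}{1-\zeta^2}\Bigr)^{1/2},\quad M(0)=1 .
$$
In the first quadrant $\Re F=G\sigma'-\omega_k$, and $F(-\bar\zeta)=-\overline{F(\zeta)}$. So $|\Re F|\le1$, and also $|\Im F|\le\pi c_k$. Consider the boundary values on the positive axis.
\begin{itemize}
\item On $(0,1)$ the product $FM$ is real.
\item On $(1,1/k)$ we have $M=i|M|$ and $\Re F\le0$, because $G\sigma'\le1=\omega_k$.
\item On $(1/k,\infty)$ we have $M>0$ and $\Im F(t)=\pi(\sigma'([1,t])-c_k)\le0$.
\end{itemize}
Thus $\Im(FM)\le0$ almost everywhere on the positive axis, and by symmetry on $\R$. Moreover $|FM|\le K(1+|\zeta-1|^{-1/2}+|\zeta+1|^{-1/2})$, which has a harmonic majorant in the upper half-plane. After a conformal map to the disc, $FM$ therefore belongs to $H^1$ and is the Poisson integral of its boundary values \cite{Duren}. Hence $\Im(FM)\le0$ in the upper half-plane. By the Cauchy--Riemann equations $FM$ is nonincreasing on $(-1,1)$. Since $F(0)=0$ and $M(x)>0$, we get $G\sigma'(x)-\omega_k(x)=F(x)\le0$.
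\end{proof}

\section{Estimating the mixing measure}\label{sec:mle}

\begin{definition}\label{def:est}
Let $\mathcal A$ be $\M$ or $\M_N(m_N)$. The likelihood estimator over $\mathcal A$ is a measurable maximizer $\hat\mu\in\mathcal A$ of
$$
\ell(\mu)=-\tfrac12\log\det D_\mu-\tfrac12U^\top D_\mu^{-1}U .
$$
\end{definition}

A maximizer exists almost surely, because $\mathcal A$ is a cone whose probability measures form a weakly compact set. Maximizing along a ray gives $U^\top D_{\hat\mu}^{-1}U=N-1$. The next proposition is proved by the usual entropy argument.

\begin{proposition}\label{prop:mle}
For all $\theta$ and all $\mu\in\mathcal A$, the following hold with probability at least $1-N^{-1}$:
\begin{enumerate}
\item[(a)] $d_2(\hat\mu,\mu)\le L^2$;
\item[(b)] if $d_\infty(\hat\mu,\mu)\le1/4$, then $|\hat\theta(\hat\mu)-\hat\theta(\mu)|\le L^2\bigl(d_\infty(\hat\mu,\mu)+N^{-1}\bigr)V_\mu^{1/2}$.
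\end{enumerate}
\end{proposition}

\begin{proof}
By scaling we may take $\|\mu\|=1$. Since $\|C_H\|\le N^6$ for complex $|H|\le2$, the Taylor expansion at $H=0$ gives, for a signed measure $\nu$ on $[a,b]$ and any $J$,
\begin{equation}\label{eq:moments}
\|C_\nu\|\le2N^6\max_{0\le j\le J}\Bigl|\int H^j\nu(dH)\Bigr|+N^62^{-J}\|\nu\| .
\end{equation}
By Lemma~\ref{lem:spec}(a) and $\nabla\nabla^\top\succeq cN^{-2}I$, every $\mu'\in\M$ satisfies
\begin{equation}\label{eq:eig}
C_{\mu'}\succeq c\|\mu'\|I,\qquad cN^{-2}\|\mu'\|I\preceq D_{\mu'}\preceq K\|\mu'\|I .
\end{equation}
Let $\mathcal A'=\{\mu'\in\mathcal A:N^{-3}\le\|\mu'\|\le N^3\}$. Partition $\mathcal A'$ by rounding the moments of order at most $J=\lceil30L\rceil$ to multiples of $N^{-17}$, and pick one measure from each class. This gives a set $\mathcal G$ of at most $e^{KL^2}$ measures. By \eqref{eq:moments} and \eqref{eq:eig}, each element of $\mathcal A'$ is within $d_\infty$-distance $N^{-3}$ of an element of $\mathcal G$.

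With probability at least $1-N^{-1}$ the following three statements hold.
\begin{enumerate}
\item[(i)] $N/2\le U^\top D_\mu^{-1}U\le2N$ and $Y^\top C_\mu^{-1}Y\le2N$.
\item[(ii)] Every $\mu'\in\mathcal G$ with $\ell(\mu')\ge\ell(\mu)-1$ has $d_2(\mu',\mu)\le L^2/2$.
\item[(iii)] For every $\mu'\in\mathcal G$, the vector $u=w_{\mu'}-w_\mu$ satisfies $|u^\top Y|\le L^{3/2}(u^\top C_\mu u)^{1/2}$.
\end{enumerate}
Indeed, (i) concerns chi-square variables, and (iii) follows from a union bound over Gaussian tails. For (ii), Markov's inequality and Lemma~\ref{lem:gauss}(a) give $\Prob(\ell(\mu')\ge\ell(\mu)-1)\le e^{1/2-d_2(\mu',\mu)^2/4}$, and we sum over $\mathcal G$.

On this event, (i) and \eqref{eq:eig} imply $\hat\mu\in\mathcal A'$. Choose $\mu'\in\mathcal G$ with $d_\infty(\hat\mu,\mu')\le N^{-3}$. By Lemma~\ref{lem:gauss}(c), replacing $\hat\mu$ by $\mu'$ changes the matrices $C$ and $D$ by a factor $1+O(N^{-3})$ in the order $\preceq$. It therefore changes $\ell$, $d_2(\cdot,\mu)$ and $d_\infty(\cdot,\mu)$ by $O(N^{-2})$. In particular $\ell(\mu')\ge\ell(\mu)-1$, and (ii) gives (a). In the situation of (b), Lemma~\ref{lem:gauss}(c) with (iii) and (i) gives
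$$
|\hat\theta(\mu')-\hat\theta(\mu)|\le12L^{3/2}d_\infty(\mu',\mu)V_\mu^{1/2},\qquad|\hat\theta(\hat\mu)-\hat\theta(\mu')|\le KN^{-3}N^{1/2}V_\mu^{1/2},
$$
and (b) follows.
\end{proof}

We now turn closeness in $d_2$ into information on a Cauchy transform. Given $\eta\in[a,b]$, we use the coordinates
\begin{equation}\label{eq:z}
z=1+4(\eta-H),\qquad H(\zeta)=\eta+\frac{1-\zeta}4 .
\end{equation}
They send $[a,\eta]$ into $E$, and the line $\Re H=\eta+1/4$ to the imaginary axis. For $\mu$ supported in $[a,\eta]$ put
$$
S_\mu(\zeta)=\int\frac{(4-4^H)L^{-z}}{z-\zeta}\,\mu(dH).
$$

\begin{lemma}\label{lem:laplace}
Let $\mu,\mu'\in\M$ be supported in $[a,\eta]$, with $\|\mu\|=1$ and $d_2(\mu,\mu')\le L^2$. Then $\|\mu'\|\le K$, and $|S_\mu-S_{\mu'}|\le KL^4N^{-1/2}$ on the imaginary axis.
\end{lemma}

\begin{proof}
Put $q(t)=\int(4-4^H)t^{2H}(\mu-\mu')(dH)$. For an integer $1\le t\le N/2$ let $J=\lfloor N/t\rfloor-1\ge N/(3t)$. The second differences $Z((j+1)t)-2Z(jt)+Z((j-1)t)$, $1\le j\le J$, form a vector $AU$ for some matrix $A$. By self-similarity, $AD_HA^\top=t^{2H}T_J(|1-e^{i\lambda}|^2f_H)$. This matrix has diagonal entries $(4-4^H)t^{2H}$ and norm at most $Kt^{2H}$. Hence
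$$
\sqrt J\,|q(t)|\le\|AD_{\mu-\mu'}A^\top\|_F\le\|AD_{\mu+\mu'}A^\top\|\,d_2(\mu,\mu')\le K\|\mu+\mu'\|t^{2\eta}L^2 .
$$
For $t=1$ this gives $|q(1)|=o(\|\mu+\mu'\|)$. Since $4-4^b\le4-4^H\le2$, it follows that $\|\mu'\|\le K$. Therefore
\begin{equation}\label{eq:q}
|q(t)|\le KL^2N^{-1/2}t^{2\eta+1/2}
\end{equation}
for integers $t\le N/2$. For larger $t$ the same bound follows from $|q(t)|\le Kt^{2\eta}$.

Now let $t\ge L^2$ be real, put $n=\lceil L\rceil$, and interpolate $q$ at the integers $\lfloor t\rfloor+j$, $-n<j\le n$. The Lagrange basis polynomials have modulus at most $1$ at $t$. Indeed, by symmetry we may assume $u=t-\lfloor t\rfloor\le1/2$. Then each numerator is at most $(n-u)\prod_{i=1}^{n-1}(i^2-u^2)\le n!(n-1)!$, and each denominator is $(n-1+j)!(n-j)!\ge n!(n-1)!$. The function $q$ is analytic in $\HH$, so Cauchy's estimate on discs of radius $t/2$ bounds the interpolation error by $Kt^{2\eta}(2n/t)^{2n}\le Kt^{2\eta}N^{-2}$. Thus \eqref{eq:q} holds for all real $t\ge L^2$, with $L^3$ in place of $L^2$.

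Taking $t=L^2e^{2r}$, we see that
$$
I(r)=t^{-2\eta-1/2}q(t)=\int e^{-rz}(4-4^H)L^{-z}(\mu-\mu')(dH)
$$
satisfies $|I(r)|\le K\min\{L^3N^{-1/2},e^{-r}\}$ for $r\ge0$. Since $S_\mu(\zeta)-S_{\mu'}(\zeta)=\int_0^\infty e^{r\zeta}I(r)\,dr$ for $\Re\zeta=0$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:stab}
Under Assumption~\ref{ass}, uniformly over $\mu\in\M_N(m_N)$ and $\mu'\in\M$ such that $m(\mu')\le m_N$, $\Hmax(\mu')\le\Hmax(\mu)$ and $d_2(\mu,\mu')\le L^2$,
$$
\Bigl|\frac{v_{\mu'}(t_N)}{v_\mu(t_N)}-1\Bigr|\le N^{-\gamma_\kappa(s)+o(1)},\qquad d_\infty(\mu,\mu')\le N^{-\gamma_\kappa(1)+o(1)} .
$$
\end{proposition}

\begin{proof}
Normalize $\|\mu\|=1$, let $\eta=\Hmax(\mu)$, and fix $x\in(x_0,1)$. If $\kappa\ge\kappa_*$, take $k=k_0$; otherwise fix any $k\in(k_0,k(\kappa))$. Let $\rho$ be the image of $(4-4^H)L^{-z}(\mu-\mu')(dH)$ under $H\mapsto z$. By Lemma~\ref{lem:laplace}, $\|\rho\|\le K/L\le1$, and its Cauchy transform $S=S_\mu-S_{\mu'}$ satisfies $|S|\le e^{-\Lambda}$ on the imaginary axis, with $\Lambda=L/2-O(\log L)$. If $\kappa<\kappa_*$, then $c_k>4\kappa$, so $\rho$ has at most $2m_N\le c_k\Lambda$ atoms. Thus Proposition~\ref{prop:cont} applies.

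On and inside $\Gamma=\Gamma_{x,R}$ we have $\Re H(\zeta)\le H(x)\le b+(1-x)/4<1$, so $4-4^{H(\zeta)}$ stays away from zero. For an entire function $\phi$, Cauchy's formula gives
$$
\Bigl|\int\phi\,d(\mu-\mu')\Bigr|=\frac1{2\pi}\Bigl|\oint_\Gamma\frac{L^\zeta\phi(H(\zeta))}{4-4^{H(\zeta)}}S(\zeta)\,d\zeta\Bigr|\le N^{-(1-\omega_k(x))/2+o(1)}\max_{\zeta\in\Gamma}|\phi(H(\zeta))| .
$$
For $\phi(H)=t_N^{2H}$ the maximum is at most $Kt_N^{2\eta+(1-x)/2}$, while $v_\mu(t_N)\ge N^{-o(1)}t_N^{2\eta}$ by \eqref{eq:edge}. The relative error is therefore at most $N^{-[1-\omega_k(x)-s(1-x)]/2+o(1)}$.

For $\phi(H)=f_H(\lambda)$ the maximum is at most $Kf_{H(x)}(\lambda)$ by Lemma~\ref{lem:spec}(a). With Lemma~\ref{lem:spec}(c) this yields
$$
\pm(C_\mu-C_{\mu'})\preceq N^{-(1-\omega_k(x))/2+o(1)}C_{H(x)}\preceq N^{-(x-\omega_k(x))/2+o(1)}C_\mu .
$$
Since $\omega_k(x)\to\omega_{k(\kappa)}(x)$ as $k\uparrow k(\kappa)$, also when $k(\kappa)=1$, optimizing over $k$ and $x$ proves both bounds.
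\end{proof}

We also need a criterion for two mixtures to be indistinguishable.

\begin{lemma}\label{lem:close}
Fix $\varepsilon>0$ and $x\in(0,1)$. Let $\mu\in\M_N$ and $\mu'\in\M$ satisfy $\|\mu\|\ge1$, $\Hmax(\mu')\le\Hmax(\mu)=\eta$ and
$$
|f_\mu(\lambda)-f_{\mu'}(\lambda)|\le KN^{-1/2-\varepsilon}|\lambda|^{-(1-x)/2}f_\eta(\lambda),\qquad0<|\lambda|\le\pi.
$$
Then $\TV(\Prob_{\theta,\mu},\Prob_{\theta,\mu'})\to0$, uniformly over such pairs.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:spec}(c), $D_{\mu+\mu'}\succeq cN^{-3\tau_N}D_\eta$. Lemma~\ref{lem:spec}(d) then gives $d_2^2\le KN^{6\tau_N-2\varepsilon}\int|\lambda|^{x-1}d\lambda\to0$. Proposition~\ref{prop:stab} with $m_N=\infty$ gives $d_\infty\to0$, and we apply Lemma~\ref{lem:gauss}(b).
\end{proof}

\section{The number of components}\label{sec:order}

A component can always be split into two with almost equal indices, so the data can only bound $m(\mu)$ from below. As in \cite{Donoho}, we therefore consider one-sided rules.

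\begin{definition}
A sequence of statistics $\tilde m$ is \emph{conservative} if $\sup_{\theta\in\R,\,\mu\in\M}\Prob_{\theta,\mu}(\tilde m>m(\mu))\to0$. With $\hat\mu$ the likelihood estimator over $\M$, define
$$
\hat m=\min\{m(\mu'):\mu'\in\M,\ d_2(\mu',\hat\mu)\le L^2\}.
$$
\end{definition}

Let $\mu^{(m)}$ be the mixture with $m$ equal weights at the indices $b-(z_j-1)/4$, where $z_1,\dots,z_m$ are the $m$ Zolotarev points of modulus $k_0$.

\begin{theorem}\label{thm:order}
\begin{enumerate}
\item[(a)] Let $\kappa_*<\kappa<\infty$. Then
$$
\sup_{\mu\in\M_N}\ \inf_{\mu'\in\M,\ m(\mu')\le\kappa L}\TV(\Prob_{\theta,\mu},\Prob_{\theta,\mu'})\to0 .
$$
Consequently, every conservative rule satisfies $\sup_{\theta,\,\mu\in\M_N}\Prob_{\theta,\mu}(\tilde m>\kappa L)\to0$.
\item[(b)] The rule $\hat m$ is conservative. If $0<\kappa<\kappa_*$, then $\Prob_{\theta,\mu^{(m)}}(\hat m=m)\to1$ uniformly in $1\le m\le\kappa L$.
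\item[(c)] Fix $\mu\in\M$. If $m(\mu)<\infty$, then $\Prob_{\theta,\mu}(\hat m=m(\mu))\to1$. If $\mu$ has a density bounded away from zero on $[a,b]$, then $\hat m/\log N\to\kappa_*$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $m=\lfloor\kappa L\rfloor$. We may assume that $m(\mu)>m$ and $\|\mu\|=1$. Use the coordinates \eqref{eq:z} with $\eta=\Hmax(\mu)$. Let $z_1,\dots,z_n$ be the $n=2m-1$ Zolotarev points of modulus $k_0$, and put $Q(z)=\prod_j(z_j+z)$. Apply the $m$-point Gauss quadrature to the positive measure $\mu/Q$ and multiply the resulting measure by $Q$. We obtain $\mu'\in\M$ with $m$ atoms in $[a,\eta]$ such that $\nu=\mu-\mu'$ annihilates $p/Q$ for every polynomial $p$ of degree at most $n$. In particular $\|\mu'\|=1$.

As a function of $z$, the quotient $(\Pi_n(\zeta)-\Pi_n(z))/(z-\zeta)$ has the form $p/Q$. Therefore
$$
S(\zeta):=\int\frac{\nu(dH)}{z-\zeta}=\frac1{\Pi_n(\zeta)}\int\frac{\Pi_n(z)}{z-\zeta}\,\nu(dH).
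$$
Here $\Lambda=n/c_{k_0}\sim\kappa L/(2\kappa_*)$. By Lemma~\ref{lem:zol}(a) and (c), $|S|\le e^{-\Lambda(1-\omega_{k_0}(x))+o(L)}$ on $\Gamma_{x,R}$ for large $R$. Since $\kappa>\kappa_*$, we can fix $x>0$ and $\varepsilon>0$ so small that this is at most $N^{-1/2-\varepsilon}$. Cauchy's formula and Lemma~\ref{lem:spec}(a) give
$$
|f_\nu(\lambda)|=\frac1{2\pi}\Bigl|\oint_{\Gamma_{x,R}}f_{H(\zeta)}(\lambda)S(\zeta)\,d\zeta\Bigr|\le KN^{-1/2-\varepsilon}|\lambda|^{-(1-x)/2}f_\eta(\lambda).
$$
Lemma~\ref{lem:close} proves the first claim. The second follows, because $\Prob_{\theta,\mu}(\tilde m>\kappa L)\le\Prob_{\theta,\mu'}(\tilde m>m(\mu'))+o(1)$.

(b) By Proposition~\ref{prop:mle}, the event $d_2(\hat\mu,\mu)\le L^2$ has probability at least $1-N^{-1}$, and on it $\hat m\le m(\mu)$. So $\hat m$ is conservative. We work on this event, with $\|\mu\|=1$ and $\eta=b$. Let $\mu'$ attain the minimum that defines $\hat m$. Two applications of Lemma~\ref{lem:laplace} show that $S=S_\mu-S_{\mu'}$ satisfies $|S|\le N^{-1/2+o(1)}$ on the imaginary axis.

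Let $P(\zeta)=\prod_i(z_i'-\zeta)/(z_i'+\zeta)$, where the $z_i'\in E$ are the $\hat m$ atoms of $\mu'$. Then $P$ vanishes on the support of $\mu'$ and has modulus one on the imaginary axis. Cauchy's formula in $\HH$ gives
$$
\int\frac{P(z)^2}{(1+z)^2}(4-4^H)L^{-z}\mu(dH)=\frac1{2\pi}\int_\R\frac{P(iy)^2}{(1+iy)^2}S(iy)\,dy ,
$$
and hence
\begin{equation}\label{eq:P}
\int P(z)^2\mu(dH)\le N^{-1/2+o(1)} .
\end{equation}

Now let $\mu=\mu^{(m)}$ and suppose that $\hat m<m$. Write
$$
\frac{P(\zeta)}{\Pi_m(\zeta)}=P_0(\zeta)+\sum_{j=1}^m\frac{P(z_j)}{\Pi_m'(z_j)(\zeta-z_j)},
$$
where the rational function $P_0$ has no pole in $\overline\HH\cup\{\infty\}$. Suppose that $\sum_j|P(z_j)/\Pi_m'(z_j)|<1$. Then $|P_0-P/\Pi_m|<1=|P/\Pi_m|$ on the boundary of $\HH$, including infinity. By Rouch\'e's theorem, the number of zeros minus the number of poles of $P_0$ in $\HH$ would be $\hat m-m<0$, which is impossible. So the sum is at least $1$, and Lemma~\ref{lem:zol}(b) gives $\max_j|P(z_j)|\ge cm^{-1}e^{-m/(4\kappa_*)}$. Thus
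$$
\int P^2d\mu\ge cm^{-3}e^{-m/(2\kappa_*)}\ge N^{-\kappa/(2\kappa_*)-o(1)},
$$
which contradicts \eqref{eq:P}.

(c) Inequality \eqref{eq:P} holds for every $\mu$. If $m(\mu)<\infty$, then by compactness $\int P^2d\mu$ is bounded away from zero over all products $P$ with fewer than $m(\mu)$ zeros in $E$. So $\hat m=m(\mu)$ on our event.

Now suppose that $\mu$ has a density bounded away from zero. Let $\varsigma$ be the density of the probability measure $\sigma_{k_0}/c_{k_0}$; note that $\varsigma\log\varsigma$ is integrable. Since $\omega_{k_0}=1$ on $E$, we have $\int\varsigma\log|P|=-\hat m/c_{k_0}$. Jensen's inequality gives
$$
\int_EP^2dz\ge\exp\int_E\varsigma\log\frac{P^2}\varsigma=ce^{-\hat m/(2\kappa_*)} .
$$
With \eqref{eq:P} this yields $\hat m\ge(\kappa_*-o(1))L$. The matching upper bound follows from (a) with $\tau_N=L^{-1/2}$.
\end{proof}

\begin{remark}
The approximation in (a) does not rely on a negligible top component. By Proposition~\ref{prop:stab}, $v_{\mu'}(N)\ge\frac12v_\mu(N)\ge\frac12N^{2\eta-3\tau_N}$. The indices below $\eta-5\tau_N$ contribute at most $N^{2\eta-10\tau_N}$ to $v_{\mu'}(N)$. Hence $\mu'$ satisfies \eqref{eq:edge} with $5\tau_N$ in place of $\tau_N$.
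\end{remark}

\section{Plug-in inference}\label{sec:plugin}

\subsection{Upper bounds}
Let $\hat\mu$ be the likelihood estimator over $\M_N(m_N)$. For $\beta\in(0,1)$ the plug-in Student interval is
$$
I_\theta=\bigl[\hat\theta(\hat\mu)\mp t_{N-1,1-\beta/2}\,V_{\hat\mu}^{1/2}\bigr],
$$
where $t_{N-1,p}$ is the Student quantile. This is the interval of \cite{AM}, with the covariance now estimated by $C_{\hat\mu}$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\varepsilon>0$. For all large $N$, all $\theta$ and all $\mu\in\M_N(m_N)$, with probability at least $1-N^{-1}$,
$$
\Bigl|\frac{v_{\hat\mu}(t_N)}{v_\mu(t_N)}-1\Bigr|\le N^{-\gamma_\kappa(s)+\varepsilon}
$$
and
$$
d_\infty(\hat\mu,\mu)+\Bigl|\frac{V_{\hat\mu}}{V_\mu}-1\Bigr|+\frac{|\hat\theta(\hat\mu)-\hat\theta(\mu)|}{V_\mu^{1/2}}\le N^{-\gamma_\kappa(1)+\varepsilon}.
$$
Moreover $|\Prob_{\theta,\mu}(\theta\in I_\theta)-(1-\beta)|\le N^{-\gamma_\kappa(1)+\varepsilon}$.
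\end{theorem}

\begin{proof}
On the event of Proposition~\ref{prop:mle}, apply Proposition~\ref{prop:stab} to $\mu$ and $\hat\mu$, taking first the one with the larger $\Hmax$. Since the errors tend to zero, the order of the ratio does not matter. This gives the bounds for $v_{\hat\mu}(t_N)$ and $d_\infty$. The bounds for $V_{\hat\mu}$ and $\hat\theta(\hat\mu)$ follow from Lemma~\ref{lem:gauss}(c) and Proposition~\ref{prop:mle}(b).

On the same event, $(\hat\theta(\hat\mu)-\theta)/V_{\hat\mu}^{1/2}=(\xi+r_1)(1+r_2)$, where $\xi=(\hat\theta(\mu)-\theta)/V_\mu^{1/2}$ is standard normal and $|r_1|,|r_2|\le N^{-\gamma_\kappa(1)+o(1)}$. The Student quantile differs from the normal one by $O(1/N)$, and $\xi$ has a bounded density. The coverage bound follows.
\end{proof}

\subsection{Lower bounds}
To treat the nonlinear functional $V_\mu$, we show that the variance of a good linear estimator behaves like $N^{2H-2}$, also for complex $H$.

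\begin{lemma}\label{lem:weights}
Let $w\in\R^N$ satisfy $\one^\top w=1$ and $w^\top C_bw\le KN^{2b-2}$, and put $\phi(H)=N^{2-2b}w^\top C_Hw$. Then $|\phi(H)|\le KN^{2(\Re H-b)_+}$ on compact subsets of $\{\Re H<3/2\}$, and $\phi(H)\ge cN^{2(H-b)}$ for each fixed $H\in(b,1]$.
\end{lemma}

\begin{proof}
For $H<1$ the lower bound is Lemma~\ref{lem:spec}(b) at $\lambda=0$, since $W(0)=1$. For $H=1$ it holds because $C_1=\one\one^\top$.

Let $W_0$ correspond to $w_0=\one/N$, for which $w_0^\top C_Hw_0=N^{2H-2}$. The function $W_1=(W-W_0)/(1-e^{i\lambda})$ is a trigonometric polynomial with $\int|W_1|^2|\lambda|^{3-2b}\le KN^{2b-2}$. By Lemma~\ref{lem:spec}(b), $|W_1|\le KN$ for $|\lambda|\le1/N$. As $|W_0|\le1$, this gives $\bigl||W|^2-|W_0|^2\bigr|\le KN|\lambda|$ there. The identity
$$
w^\top C_Hw=N^{2H-2}+\int\bigl(|W|^2-|W_0|^2\bigr)f_H
$$
therefore extends analytically from $\Re H<1$ to $\Re H<3/2$. Put $H^+=\max\{\Re H,b\}$, so that $|f_H|\le K|\lambda|^{1-2H^+}$. The range $|\lambda|\le1/N$ contributes at most $KN^{2H^+-2}$. The remaining range contributes at most $KN^{2(H^+-b)}(w^\top C_bw+w_0^\top C_bw_0)\le KN^{2H^+-2}$.
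\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold. Let either $\Xi(\mu)=v_\mu(t_N)$ and $\gamma=\gamma_\kappa(s)$, or $\Xi(\mu)=V_\mu$ and $\gamma=\gamma_\kappa(1)$. Then, for every $\varepsilon>0$,
$$
\liminf_{N\to\infty}\ \inf_{\hat\Xi}\ \sup_{\mu\in\M_N(m_N)}\Prob_{0,\mu}\Bigl(\Bigl|\frac{\hat\Xi}{\Xi(\mu)}-1\Bigr|>N^{-\gamma-\varepsilon}\Bigr)\ge\frac12,
$$
where the infimum is over all estimators. Thus the exponents of Theorem~\ref{thm:upper} for $v_\mu(t_N)$ and $V_\mu$ are optimal, even if the drift is known.
\end{theorem}

\begin{proof}
When $\Xi(\mu)=V_\mu$ we put $t_N=N$ and $s=1$. It suffices to construct, for each $\varepsilon>0$, measures $\mu_\pm\in\M_N(m_N)$ such that
\begin{equation}\label{eq:two}
\TV(\Prob_{0,\mu_+},\Prob_{0,\mu_-})\to0,\qquad\Xi(\mu_+)\le(1-N^{-\gamma-2\varepsilon})\,\Xi(\mu_-).
\end{equation}
Indeed, no estimator can then be within relative error $N^{-\gamma-3\varepsilon}$ of both values.

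If $\kappa=0$, or if $s=0$ and $b\le3/4$, then $\gamma=1/2$. In these cases $\mu_-=\delta_b$ and $\mu_+=(1-N^{-1/2-\varepsilon})\delta_b$ satisfy \eqref{eq:two} by Lemma~\ref{lem:gauss}(b). We exclude them from now on, so that $k=k(\kappa)<1$, and we write $\omega=\omega_k$.

\emph{Step 1: the two mixtures.} Use the coordinates \eqref{eq:z} with $\eta=b$. The index $H=1$ corresponds to $x_1=4b-3<1$. Below we choose $\vartheta\in(0,1)$ and $n$ with $\Lambda=n/c_k\sim\vartheta L/2$. With the $n$ Zolotarev points of modulus $k$, define
$$
\nu=N^{-1/2-\varepsilon}\sum_{j=1}^n\frac{\delta_{H(z_j)}}{\Pi_n'(z_j)(z_j-x_1)},\qquad\mu_\pm=\delta_b+\nu_\pm,
$$
where $\nu_\pm$ are the positive and negative parts of $\nu$. Lemma~\ref{lem:zol}(b) gives $\|\nu\|\le N^{-\varepsilon}$. The signs of $\Pi_n'(z_j)$ alternate and $c_k\le4\kappa$, so $m(\mu_\pm)\le n/2+2\le m_N$. Thus $\mu_\pm\in\M_N(m_N)$. For entire $\phi$ and $x\in(0,1)\setminus\{x_1\}$, the residue theorem gives
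\begin{equation}\label{eq:res}
N^{1/2+\varepsilon}\int\phi\,d\nu=\frac1{2\pi i}\oint_{\Gamma_{x,R}}\frac{\phi(H(\zeta))\,d\zeta}{\Pi_n(\zeta)(\zeta-x_1)}-\frac{\phi(1)}{\Pi_n(x_1)}\,\mathbf 1_{\{x<x_1\}} .
\end{equation}

\emph{Step 2: they are indistinguishable.} Take $\phi(H)=f_H(\lambda)$, for which $\phi(1)=0$. Choose $x$ so small and $R$ so large that $\omega\le\varepsilon$ on $\Gamma_{x,R}$. By Lemma~\ref{lem:zol}(a), $1/|\Pi_n|\le KN^{\varepsilon/2}$ there. Hence $|f_\nu(\lambda)|\le KN^{-1/2-\varepsilon/2}|\lambda|^{-(1-x)/2}f_b(\lambda)$, and Lemma~\ref{lem:close} gives the first part of \eqref{eq:two}.

\emph{Step 3: reduction to a linear functional.} For $\Xi(\mu)=v_\mu(t_N)$ let $\phi(H)=t_N^{2(H-b)}$. For $\Xi(\mu)=V_\mu$ let $\phi$ be the function of Lemma~\ref{lem:weights} with $w=w_{\mu_-}$. The lemma applies because $w^\top C_bw\le V_{\mu_-}\le2N^{2b-2}$. Also $V_{\mu_+}\le w^\top C_{\mu_+}w=V_{\mu_-}+w^\top C_\nu w$. In both cases, if $\int\phi\,d\nu<0$, then
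$$\frac{\Xi(\mu_+)}{\Xi(\mu_-)}\le1+c\int\phi\,d\nu .$$
With $r=\frac12\log t_N=(s/2+o(1))L$, we have in both cases
\begin{equation}\label{eq:phi}
|\phi(H(\zeta))|\le Ke^{r(1-\Re\zeta)_+},\qquad\phi(H(x))\ge ce^{r(1-x)},
\end{equation}
for $\zeta$ in compact subsets of $\HH$ and fixed $x\in[x_0,1)$. Put $\Psi(x)=\vartheta\omega(x)+s(1-x)$. We will find $\vartheta$ and $\bar x$ such that
\begin{equation}\label{eq:goal}
N^{1/2+\varepsilon}\int\phi\,d\nu\le-N^{\Psi(\bar x)/2-o(1)},\qquad\frac{1-\Psi(\bar x)}2<\gamma+\varepsilon .
\end{equation}
This implies the second part of \eqref{eq:two}.

\emph{Step 4: the case where the pole dominates.} Suppose that $x_1>0$ and $\omega'(x_1)>s$. By concavity, the supremum in \eqref{eq:gamma} is the value at $\bar x=x_1$. Take $\vartheta$ so close to $1$ that $\vartheta\omega'(x_1)>s$ and that the second part of \eqref{eq:goal} holds, and let $n=\lfloor\vartheta c_kL/2\rfloor$. Since $\Psi'(x_1)>0$, there is $x\in(0,x_1)$ with $\Psi(x)<\Psi(x_1)$. By Lemma~\ref{lem:zol}(a) and \eqref{eq:phi}, for large $R$ the contour integral in \eqref{eq:res} has modulus at most $N^{\Psi(x)/2+o(1)}$, whereas $\phi(1)/\Pi_n(x_1)\ge N^{\Psi(x_1)/2-o(1)}$. This proves \eqref{eq:goal}.

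\emph{Step 5: the case where a saddle point dominates.} In the remaining case $s>0$, and the maximizer $x_*\in[x_0,1)$ in \eqref{eq:gamma} satisfies either $\omega'(x_*)=s$, or $x_*=0$ and $\omega'(0)>s$. Let $x\in(x_*,1)$ and $\vartheta=s/\omega'(x)<1$. As $x\downarrow x_*$, we have $\vartheta\omega(x)\to\omega(x_*)$ in both alternatives. So we can fix $\bar x=x$ satisfying the second part of \eqref{eq:goal}. Let $n=\lfloor c_kr/\omega'(x)\rfloor$, so that $\Lambda\omega'(x)=r+O(1)$.

Since $x>x_1$, the last term of \eqref{eq:res} is absent. Choose $R$ such that $\omega\le\omega(x)/2$ on the arc of $\Gamma_{x,R}$. The arc then contributes at most $N^{\Psi(x)/2-c}$. On the vertical segment write the integrand as $e^{\Lambda\psi(\zeta)}A_N(\zeta)$, where
$$
\psi(\zeta)=\Omega_k(\zeta)+\omega'(x)(1-\zeta).
$$
By Lemma~\ref{lem:zol}(a) and \eqref{eq:phi}, the functions $A_N$ are analytic and uniformly bounded in a neighbourhood of the segment, hence uniformly Lipschitz on it, and $A_N(x)\ge c$. Moreover $\psi'(x)=0$, $\psi''(x)=\omega''(x)>0$, and $\Re\psi(x+iy)$ is strictly decreasing in $|y|$ by \eqref{eq:mono}. The segment is traversed downwards, so by Laplace's method it contributes
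$$
-\frac1{2\pi}\int_{-R}^Re^{\Lambda\psi(x+iy)}A_N(x+iy)\,dy=-\frac{e^{\Lambda\psi(x)}\,(A_N(x)+o(1))}{\sqrt{2\pi\Lambda\omega''(x)}} .
$$
As $e^{\Lambda\psi(x)}=N^{\Psi(x)/2+o(1)}$, this proves \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:gamma}
(i) For $0<x<1$, $\omega_k(x)$ is strictly decreasing in $k$, because the densities $\omega_k'$ have a monotone likelihood ratio. Hence $\gamma_\kappa(1)$ decreases strictly on $[0,\kappa_*]$ and is constant afterwards. The length of an interval is itself a statistic, so Theorem~\ref{thm:lower} also shows that no interval matches the oracle length with a better exponent than $I_\theta$.

(ii) For the total scale, $\gamma_\kappa(0)=\frac12(1-\omega_k(x_0))$. This equals $1/2$ if and only if $b\le3/4$ or $\kappa=0$.

(iii) If $b\le3/4$ and $s\le1/\KK(k)$, then $\gamma_\kappa(s)=(1-s)/2$. This is the exponent obtained by averaging $N/t_N$ squared increments, so the model improves on it only beyond the horizon $N^{1/\KK(k)}$. On the other hand $\gamma_\kappa(s)>0$ for every $s$. The variance can thus be estimated at a polynomial rate at horizons polynomially longer than the sample.
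\end{remark}

\subsection{A common scale}
The mixtures in the last proof have unequal weights. We now show that equal weights do not help once there are many components. Let
$$
\mathcal E(m)=\Bigl\{\alpha^2\sum_{r=1}^m\delta_{H_r}:\alpha>0,\ a<H_1<\dots<H_m<b\Bigr\},
$$
which is the model of \cite{AM} with unit mesh and known $m$.

\begin{theorem}\label{thm:common}
Let $m_N/L\to\infty$ and $m_N=N^{o(1)}$. The minimax exponents over $\mathcal E(m_N)$ for $v_\mu(t_N)$ and $V_\mu$, in the sense of Theorems~\ref{thm:upper} and~\ref{thm:lower}, are $\gamma_\infty(s)$ and $\gamma_\infty(1)$.
\end{theorem}

\begin{proof}
With $\tau_N=(\log m_N)/L$ we have $\mathcal E(m_N)\subset\M_N(m_N)$, so Theorem~\ref{thm:upper} gives the upper bound. If $s=0$ and $b\le3/4$, the lower bound follows by varying $\alpha$.

Otherwise, repeat the proof of Theorem~\ref{thm:lower} with $\kappa=\infty$, but with $\mu_\pm=\mu_0+\nu_\pm$, where $\mu_0$ is the arcsine law on $[a,b]$. Step~2 applies with $\tau_N=L^{-1/2}$. In Step~3 we have $C_{\mu_0}\succeq cL^{-1/2}C_b$ by Lemma~\ref{lem:spec}(c), because $\mu_0([b-1/L,b])\ge cL^{-1/2}$. Also $V_{\mu_-}\le N^{-2}v_{\mu_-}(N)\le KL^{-1/2}N^{2b-2}$. So $w^\top C_bw\le KN^{2b-2}$ as before, and \eqref{eq:two} holds.

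It remains to replace each $\mu\in\{\mu_+,\mu_-\}$ by an element of $\mathcal E(m)$, $m=m_N$. We use Chebyshev's classical construction of equal-weight quadratures. Map $[a,b]$ affinely onto $[-1,1]$, let $\mathcal T_j$ be the Chebyshev polynomials, and put $\xi_j=\|\mu\|^{-1}\int\mathcal T_j\,d\mu$. For $j\ge1$ we have $\int\mathcal T_j\,d\mu_0=0$, so $|\xi_j|\le N^{-\varepsilon}$. Define
$$
\sum_{j\ge0}p_ju^j=\exp\Bigl(-2m\sum_{j=1}^m\frac{\xi_j}ju^j\Bigr),\qquad P=2\sum_{j=0}^{m-1}p_j\mathcal T_{m-j} .
$$
Then $p_0=1$ and $\sum_{j\ge1}|p_j|\le\exp(2m^2N^{-\varepsilon})-1<1$. Hence $P$ alternates in sign at the $m+1$ extremal points of $\mathcal T_m$, and it has $m$ distinct roots $y_1,\dots,y_m$ in $(-1,1)$. Furthermore
$$
\prod_{i=1}^m(1-2y_iu+u^2)=u^mP\Bigl(\frac{u+u^{-1}}2\Bigr)=\sum_{j<m}p_ju^j+O(u^m).
$$
Taking logarithms and using $\log(1-2yu+u^2)=-2\sum_{j\ge1}\mathcal T_j(y)u^j/j$, we get $\sum_i\mathcal T_j(y_i)=m\xi_j$ for $j<m$. Thus the measure $\mu'\in\mathcal E(m)$ with weight $\|\mu\|/m$ at each $y_i$ has the same moments as $\mu$ up to order $m-1$.

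Since $m/L\to\infty$, \eqref{eq:moments} shows that $\|C_{\mu'}-C_\mu\|$ is smaller than every power of $N^{-1}$. The same Taylor argument applies to $v_{\mu'}(t_N)-v_\mu(t_N)$. By \eqref{eq:eig} and Lemma~\ref{lem:gauss}, the two new measures satisfy \eqref{eq:two} with $3\varepsilon$ in place of $2\varepsilon$.
\end{proof}

\section{Numerical values}\label{sec:num}

Table~\ref{tab} evaluates \eqref{eq:kappa} and \eqref{eq:gamma} for three ranges. The constant $\kappa_*$ increases with $b-a$ and tends to $0.1244$ as $b-a\to1/2$. On the exponential scale, each further detectable component therefore multiplies the required sample size by $e^{1/\kappa_*}>3000$, however the indices are placed. This statement is asymptotic, but it is in line with the simulations in \cite{AM}, where two components are poorly resolved at $N=1000$.

\begin{table}[ht]
\centering\small
\caption{The detection constant, and the minimax exponents for $\kappa\ge\kappa_*$.}\label{tab}
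\begin{tabular}{lccc}
\toprule
$[a,b]$ & $\kappa_*$ & total scale, $\gamma_\infty(0)$ & standard error of the drift, $\gamma_\infty(1)$\\
\midrule
$[0.5,0.75]$ & 0.102 & 0.500 & 0.117\\
$[0.6,0.8]$ & 0.095 & 0.441 & 0.120\\
$[0.5,0.9]$ & 0.117 & 0.301 & 0.112\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:concl}

A multi-mixed fBm has three regimes. With $o(\log N)$ components, inference on the scale and on the standard error of the drift has the parametric exponent. Between this regime and $\kappa_*\log N$ components, the exponent for the standard error decreases continuously. Beyond $\kappa_*\log N$, additional components cannot be detected and do not change the exponents. The plug-in Student interval is valid in all three regimes, so the number of components need not be selected before the drift is studied. What a small model buys is a more accurate standard error.

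Our rates are exact only up to factors $N^{o(1)}$, and we do not claim that the bound on the coverage error is optimal. For the common-scale model we have determined the exponents when $m/\log N$ tends to $0$ or to $\infty$ (with $m=N^{o(1)}$), but not in between. The computation of $\hat\mu$ and $\hat m$, and their calibration in finite samples, also remain to be studied.

\end{document}
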